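# A Short Proof of the Generalization Bound for Fisher Linear Discriminant Based on Markov Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zou, Li, Xu, Luo, and Tang bounded the excess error of Fisher linear discriminant (FLD) trained on uniformly ergodic Markov chain (u.e.M.c.) samples. In this paper, we give a short, self-contained proof of their main theorem, including its constants. We first write the squared loss as an inner product, so that one random matrix controls the whole hypothesis space. We then bound the norm of this matrix by one integration by parts. The proof needs no covering number, blocking, coupling, martingale decomposition, or quoted concentration inequality. It also improves the rate from $m^{-1/8}$ to $m^{-1/2}$, removes the dependence on the dimension, and allows any initial distribution.**

***Index Terms*— Concentration inequality, Fisher linear discriminant (FLD), generalization bound, uniformly ergodic Markov chain.**

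## I. Introduction

When training samples are dependent, a generalization bound is usually assembled from two parts: a deviation inequality for one hypothesis, and a capacity estimate that makes it uniform. Yu [2] carried out this program for mixing sequences by comparing blocks of samples with independent ones. Zou *et al.* [1] followed a related route for FLD with u.e.M.c. samples. Their main result, [1, Theorem 1], bounds the excess error in terms of an effective sample size $m^{(\beta)}$ of order $\sqrt m$.

Several other tools for dependent samples are available. Glynn and Ormoneit [3] derived a Hoeffding inequality for u.e.M.c. from the Poisson equation. Kachaiev *et al.* [4] extended this method to Hilbert spaces, using the martingale inequality of Pinelis [5], and applied it to least squares. Paulin [6] obtained a bounded-differences inequality from Marton couplings. Fan *et al.* [7] proved a sharp Hoeffding inequality under a spectral gap, and Kachaiev [8] recently shortened its proof. Rio [9] bounded the moments of dependent real sums by a telescoping Taylor expansion, and Dedecker and Merlevède [10] extended that method to smooth Banach spaces.

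In this paper, we prove [1, Theorem 1] using only calculus and conditional expectation. No earlier result is invoked, but three ideas are borrowed.

1. Controlling least squares through empirical second moments is standard in kernel learning (see [11], and [4], [12] for dependent samples).
2. Our integral identity is the expansion of [9] and [10], written in continuous time. These are the closest earlier arguments.
3. The test function $\cosh(\theta\|x\|)$ is the one used for martingales in [5].

The simplification comes from combining the last two. The Hessian of this test function is bounded by a multiple of the function itself. The expansion therefore gives a *linear* integral inequality, which is solved in one line.

Section II fixes the notation, and Section III states the bounds. Section IV compares the proof with other approaches, and Section V concludes. The complete proofs are in the two appendices.

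## II. Preliminaries

We work in the setting of [1].

### A. Uniformly Ergodic Markov Chains

Let $\{z_i\}_{i\ge1}$ be a Markov chain on $\mathcal Z$ with $n$-step transition probabilities $P^n(\cdot|z)$ and stationary distribution $\pi$. The law of $z_1$ is arbitrary. We write $\|\nu_1-\nu_2\|_{TV}=\sup_A|\nu_1(A)-\nu_2(A)|$.

*Definition 1:* The chain is uniformly ergodic if, for some $\gamma<\infty$ and $0<\rho_1<1$,
$$d_n:=\sup_{z\in\mathcal Z}\|P^n(\cdot|z)-\pi\|_{TV}\le\gamma\rho_1^n,\qquad n\ge1.$$

We measure the dependence by $\tau=\sum_{n\ge1}d_n$, which is zero for independent and identically distributed samples. We also put
$$L=\ln(1/\rho_1),\qquad C_1=1+\gamma e^{-2},\qquad m^{(\beta)}=\left\lfloor \frac{m}{\lceil\sqrt{8m/L}\,\rceil}\right\rfloor .$$

### B. Fisher Linear Discriminant

Let $a,b>0$ and $\mathcal Z=\mathcal X\times\{-1,1\}$, where $\mathcal X\subset\{\mathbf x\in\mathbb R^h:\|\mathbf x\|\le b\}$. The hypothesis space is
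$$\mathcal H=\{f_{\mathbf w}:f_{\mathbf w}(\mathbf x)=\mathbf w^T\mathbf x,\ \|\mathbf w\|\le a\}.$$
For samples $z_i=(\mathbf x_i,y_i)$, the expected and empirical errors are
$$\mathcal E(f)=\int_{\mathcal Z}(f(\mathbf x)-y)^2\,d\pi,\qquad \mathcal E_m(f)=\frac1m\sum_{i=1}^m(f(\mathbf x_i)-y_i)^2 .$$
On $\mathcal H$, both take values in $[0,(ab+1)^2]$.

As in [1, eq. (4)], two-class FLD is studied in its least-squares form: $f_{\mathbf z}$ is any minimizer of $\mathcal E_m$ over $\mathcal H$. Let $f_{\mathcal H}$ minimize $\mathcal E$ over $\mathcal H$, and let $f_\rho$ minimize $\mathcal E$ over all measurable functions. (The measure defining $\mathcal E$ is called $\rho$ in [1].) The approximation error is $A_{\mathcal H,\rho}=\mathcal E(f_{\mathcal H})-\mathcal E(f_\rho)$.

Matrices carry the Euclidean inner product $\langle U,V\rangle=\operatorname{tr}(U^TV)$ and its norm $\|\cdot\|$.

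## III. Bounds of Generalization Ability

We first state the bound in the form that the proof produces.

*Theorem 1:* Let $\{z_i\}_{i=1}^m$ be u.e.M.c. samples, with $m\ge1$. For $0<\eta<1$, set
$$\Delta=2(ab+1)^2\sqrt{\frac{2(1+2\tau)\ln(1/\eta)}{m}} .$$
With probability at least $1-2\eta$,
$$\mathcal E(f)-\mathcal E(g)\le\mathcal E_m(f)-\mathcal E_m(g)+\Delta\quad\text{for all }f,g\in\mathcal H. \tag{1}$$
On the same event, $\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\le\Delta+A_{\mathcal H,\rho}$.

In the parameters of [1], this gives the following statement.

*Theorem 2:* Let $\{z_i\}_{i=1}^m$ be u.e.M.c. samples with $m^{(\beta)}\ge1$. For $0<\eta<1$, set
$$\varepsilon_0=2(ab+1)^2\sqrt{\frac{2\ln(C_1/\eta)}{m^{(\beta)}}} .$$
With probability at least $1-2\eta$,
$$\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\le\varepsilon_0+A_{\mathcal H,\rho}. \tag{2}$$

*Remark 1:* Theorem 2 contains [1, Theorem 1] at full strength. That theorem asserts that, for $m$ above three thresholds $m_1,m_2,m_3$, with probability at least $1-2\eta$,
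$$\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\le\varepsilon(m,\eta)+\frac{ab+1}{2}\sqrt{\frac{\ln(C_1/\eta)}{L^{1/2}m^{1/2}}}+A_{\mathcal H,\rho}, \tag{3}$$
where
$$\varepsilon(m,\eta)\le\max\left\{\varepsilon_0,\ 2(ab+1)\left[\frac{8C_0a^2b^2(ab+1)^2}{m^{(\beta)}}\right]^{1/4}\right\}$$
and $C_0$ is a covering-number constant depending on $h$.

The threshold $m_1$ requires $m\ge128/L$. This gives $\lceil\sqrt{8m/L}\,\rceil\le m$, and hence $m^{(\beta)}\ge1$. So (2) yields (3) with $\varepsilon(m,\eta)=\varepsilon_0$, whatever the value of $C_0$. The middle term of (3), the second entry of the maximum (of order $m^{-1/8}$), and the thresholds $m_2,m_3$ are not needed. Neither is the assumption in [1] that $\mathbf x$ has mean zero.

Since (1) is uniform, it also covers regularized FLD, the subject of [1, Theorem 2].

*Corollary 1:* Let $\lambda>0$, let $f_{\mathbf z,\lambda}$ minimize $\mathcal E_m(f_{\mathbf w})+\lambda\|\mathbf w\|^2$ over $\mathcal H$, and put
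$$D(\lambda)=\min_{\|\mathbf w\|\le a}\{\mathcal E(f_{\mathbf w})-\mathcal E(f_\rho)+\lambda\|\mathbf w\|^2\}.$$
Under the assumptions of Theorem 1, with probability at least $1-2\eta$,
$$\mathcal E(f_{\mathbf z,\lambda})-\mathcal E(f_\rho)\le D(\lambda)+2\Big(\frac b{\sqrt\lambda}+1\Big)^2\sqrt{\frac{2(1+2\tau)\ln(1/\eta)}{m}} .$$

These three results are proved in Appendix B from a single lemma, which is proved in Appendix A.

## IV. Discussion

We compare the arguments by counting the results they quote as part of their length.

### A. The Original Proof

The proof in [1] converts ergodicity into $\beta$-mixing and splits the sample into interlaced blocks. It decouples each block by a lemma from [13] and applies Hoeffding's lemma. Uniformity over $\mathcal H$ comes from the covering argument of [14] and the entropy bound of [15]. The proof ends by estimating the root of a quartic and adding a second deviation bound for $f_{\mathcal H}$.

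None of these steps occurs here. Dependence is handled by identity (6), and uniformity by the Cauchy–Schwarz inequality in (11).

### B. Other Routes

After the reduction to one random matrix, a known concentration inequality could be tried in place of Lemma 1. Each of the following choices needs more machinery.

*Poisson equation and martingales* [3]–[5]. One solves the Poisson equation, separates a martingale from boundary terms, and applies a vector martingale inequality. Bounding the increments by the supremum of the Poisson solution gives a factor of order $(1+\tau)^2$ in place of $1+2\tau$. This does not imply Theorem 2. Indeed, take $\gamma=1$, $\tau$ of order $1/L$, and $m=\lceil L^{-2}\rceil$. As $L\to0$, the ratio $(1+\tau)^2/m$ stays bounded away from zero, while $m^{(\beta)}\to\infty$. A further step, such as blocking, is required.

*Bounded differences* [6]. This gives the correct order in the mixing time. It uses a coupling of blocks, a martingale inequality, and a separate estimate of the expected norm.

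*Spectral methods* [7], [8]. These start from a stationary chain with an $L^2(\pi)$ spectral gap. The matrix version in [8] also uses a multi-matrix Golden–Thompson inequality and has a dimensional prefactor.

*Moment expansions* [9], [10]. Lemma 1 is known up to constants. In a Hilbert space, [10, Corollary 3.2] gives the tail exponent $r^2/(4em(1+\tau))$, where we obtain $r^2/(2m(1+2\tau))$. For real variables, the latter exponent is due to Rio [9, Ch. 2]. The proof in [10] expands $\|x\|^p$. It then needs Hölder's inequality, an induction on $m$, a nonlinear differential inequality, and an optimization over $p$. With the hyperbolic cosine, the linear inequality (7) replaces these four steps.

## V. Conclusion

We proved the generalization bound of [1] for FLD with u.e.M.c. samples from one integral identity and the Cauchy–Schwarz inequality. The resulting sample error is of order $\sqrt{(1+\tau)/m}$, in every dimension and for every initial distribution. The argument relies on the loss being quadratic in $\mathbf w$. It does not address the experimental finding of [1] that Markov sampling can lower misclassification rates.

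## Appendix A

This appendix proves the only probabilistic tool we need.

*Lemma 1:* Let $\xi_1,\dots,\xi_m$ be random vectors in a Euclidean space, adapted to a filtration $(\mathcal F_i)$, and write $\mathrm E_i=\mathrm E(\cdot|\mathcal F_i)$. Suppose that, almost surely,
$$\|\xi_i\|\le1,\qquad\sum_{j=i+1}^m\|\mathrm E_i\xi_j\|\le\tau\qquad(1\le i\le m).$$
Then for every $r>0$,
$$P\Big\{\Big\|\sum_{i=1}^m\xi_i\Big\|>r\Big\}\le2\exp\Big\{-\frac{r^2}{2m(1+2\tau)}\Big\}. \tag{4}$$

*Proof:* Fix $\theta>0$ and let $\phi(x)=\cosh(\theta\|x\|)$. This is an everywhere convergent power series in $\|x\|^2$, so it is smooth, with $\phi(0)=1$ and $\nabla\phi(0)=0$. At $x\ne0$, its Hessian has eigenvalue $\theta^2\cosh(\theta\|x\|)$ along $x$ and eigenvalue $\theta\sinh(\theta\|x\|)/\|x\|$ on $x^\perp$. Since $0\le\sinh u\le u\cosh u$ for $u\ge0$,
$$\|\nabla^2\phi(x)v\|\le\theta^2\phi(x)\|v\|\quad\text{for all }v. \tag{5}$$
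By continuity, (5) also holds at $x=0$.

Interpolate the partial sums by $S_t=\int_0^t\xi_{\lceil s\rceil}\,ds$ for $0\le t\le m$. For fixed $t$, the function
$$s\mapsto\phi(S_s)+\langle\nabla\phi(S_s),S_t-S_s\rangle$$
is continuous and piecewise smooth. It equals $1$ at $s=0$ and $\phi(S_t)$ at $s=t$. The two gradient terms in its derivative cancel, so
$$\phi(S_t)=1+\int_0^t\big\langle\nabla^2\phi(S_s)\,\xi_{\lceil s\rceil},\,S_t-S_s\big\rangle\,ds. \tag{6}$$

Let $0<s<t$ and $i=\lceil s\rceil$. Both $S_s$ and $\xi_i$ are $\mathcal F_i$-measurable. In the expectation of the integrand we may therefore replace $S_t-S_s$ by $\mathrm E_i(S_t-S_s)$, which satisfies
$$\|\mathrm E_i(S_t-S_s)\|\le(i-s)\|\xi_i\|+\sum_{j>i}\|\mathrm E_i\xi_j\|\le\lceil s\rceil-s+\tau .$$
All variables are bounded, so $F(t)=\mathrm E\,\phi(S_t)$ is continuous and Fubini's theorem applies. By (5) and (6),
$$F(t)\le G(t):=1+\theta^2\int_0^t(\lceil s\rceil-s+\tau)F(s)\,ds. \tag{7}$$
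Thus $(\ln G)'(t)\le\theta^2(\lceil t\rceil-t+\tau)$ at every noninteger $t$. Integrating over $[0,m]$, as in Gronwall's lemma, gives
$$F(m)\le G(m)\le\exp\{\theta^2m(1+2\tau)/2\}.$$
Since $\cosh u\ge e^u/2$, Markov's inequality gives $P\{\|S_m\|>r\}\le2e^{-\theta r}F(m)$. The choice $\theta=r/(m(1+2\tau))$ yields (4). ∎

## Appendix B

*Proof of Theorem 1:* For $z=(\mathbf x,y)\in\mathcal Z$ and $\|\mathbf w\|\le a$, put
$$u=\begin{pmatrix}\sqrt{a/b}\;\mathbf x\\ y\end{pmatrix},\qquad v=\begin{pmatrix}\sqrt{b/a}\;\mathbf w\\ -1\end{pmatrix},\qquad U(z)=uu^T,\qquad V(\mathbf w)=vv^T .$$
Then $\|u\|^2,\|v\|^2\le ab+1$, and
$$(f_{\mathbf w}(\mathbf x)-y)^2=(v^Tu)^2=\langle V(\mathbf w),U(z)\rangle. \tag{8}$$
Let $K=\sqrt2\,(ab+1)$. The identity $\|pp^T-qq^T\|^2=\|p\|^4+\|q\|^4-2(p^Tq)^2$ shows that
$$\|U(z)-U(z')\|\le K,\qquad\|V(\mathbf w)-V(\mathbf w')\|\le K. \tag{9}$$

Let $\bar U=\int U\,d\pi$. For every probability measure $\nu$ on $\mathcal Z$,
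$$\Big\|\int U\,d\nu-\bar U\Big\|\le K\|\nu-\pi\|_{TV}. \tag{10}$$
Indeed, the Jordan decomposition gives $\nu-\pi=\|\nu-\pi\|_{TV}(\nu_+-\nu_-)$ with probability measures $\nu_\pm$. The integral $\int U\,d(\nu_+-\nu_-)$ is an average of differences $U(z)-U(z')$, so its norm is at most $K$ by (9).

Set $\xi_i=(U(z_i)-\bar U)/K$ and $\mathcal F_i=\sigma(z_1,\dots,z_i)$. Taking $\nu$ to be the point mass at $z_i$ in (10) gives $\|\xi_i\|\le1$. Taking $\nu=P^n(\cdot|z_i)$ and using the Markov property gives $\|\mathrm E_i\xi_{i+n}\|\le d_n$. By Lemma 1, the sum $S_m=\sum_{i=1}^m\xi_i$ therefore satisfies
$$\|S_m\|\le\sqrt{2m(1+2\tau)\ln(1/\eta)}$$
with probability at least $1-2\eta$.

On this event, (8), (9), and the Cauchy–Schwarz inequality give, for all $f=f_{\mathbf w}$ and $g=f_{\mathbf w'}$ in $\mathcal H$,
$$\mathcal E(f)-\mathcal E(g)-\mathcal E_m(f)+\mathcal E_m(g)=\frac Km\big\langle V(\mathbf w')-V(\mathbf w),S_m\big\rangle\le\frac{K^2}m\|S_m\|\le\Delta. \tag{11}$$
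This is (1). For the last assertion, take $f=f_{\mathbf z}$ and $g=f_{\mathcal H}$, and use $\mathcal E_m(f_{\mathbf z})\le\mathcal E_m(f_{\mathcal H})$. ∎

*Proof of Theorem 2:* Write $N=m^{(\beta)}$. If $\ln(1/\eta)\ge N/8$, then $\varepsilon_0\ge(ab+1)^2\ge\mathcal E(f_{\mathbf z})-\mathcal E(f_{\mathcal H})$, and (2) always holds. So assume $\ln(1/\eta)<N/8$. By Theorem 1, it suffices to show $\Delta\le\varepsilon_0$.

Since $e^2<8$, we have $\min\{1,x\}\le9x/(e^2+x)$ for $x\ge0$. The right side increases with $x$, and $d_n\le\min\{1,\gamma e^{-Ln}\}$. Hence
$$\tau\le\int_0^\infty\frac{9\gamma e^{-Ls}}{e^2+\gamma e^{-Ls}}\,ds=\frac{9\ln C_1}{L}.$$
The definition of $N$ gives $m\ge N$ and $mL\ge8N^2$. Therefore
$$\frac{(1+2\tau)\ln(1/\eta)}m\le\frac{\ln(1/\eta)}N+\frac{18\ln C_1}{8N^2}\cdot\frac N8\le\frac{\ln(C_1/\eta)}N ,$$
which is $\Delta\le\varepsilon_0$. ∎

*Proof of Corollary 1:* Let $g=f_{\mathbf w}$ attain $D(\lambda)$. The zero function has expected and empirical error $1$. Comparing with it shows that the weight vectors of $g$ and $f_{\mathbf z,\lambda}$ have norm at most $1/\sqrt\lambda$. Apply (1) with $1/\sqrt\lambda$ in place of $a$ and with $f=f_{\mathbf z,\lambda}$. The claim follows from $\mathcal E_m(f_{\mathbf z,\lambda})-\mathcal E_m(g)\le\lambda\|\mathbf w\|^2$. ∎

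## References

[1] B. Zou, L. Li, Z. Xu, T. Luo, and Y. Y. Tang, "Generalization performance of Fisher linear discriminant based on Markov sampling," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 24, no. 2, pp. 288–300, 2013.

[2] B. Yu, "Rates of convergence for empirical processes of stationary mixing sequences," *Ann. Probab.*, vol. 22, no. 1, pp. 94–116, 1994.

[3] P. W. Glynn and D. Ormoneit, "Hoeffding's inequality for uniformly ergodic Markov chains," *Statist. Probab. Lett.*, vol. 56, no. 2, pp. 143–146, 2002.

[4] O. Kachaiev, S. Villa, and L. Rosasco, "Learning ergodic dynamical systems from a finite trajectory," arXiv:2607.22399, 2026.

[5] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, no. 4, pp. 1679–1706, 1994.

[6] D. Paulin, "Concentration inequalities for Markov chains by Marton couplings and spectral methods," *Electron. J. Probab.*, vol. 20, no. 79, 2015.

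[7] J. Fan, B. Jiang, and Q. Sun, "Hoeffding's inequality for general Markov chains and its applications to statistical learning," *J. Mach. Learn. Res.*, vol. 22, no. 139, 2021.

[8] O. Kachaiev, "A short operator proof of Hoeffding inequalities for Markov chains," arXiv:2609.23098, 2026.

[9] E. Rio, *Théorie Asymptotique des Processus Aléatoires Faiblement Dépendants*. Berlin, Germany: Springer, 2000.

[10] J. Dedecker and F. Merlevède, "Moment bounds for dependent sequences in smooth Banach spaces," *Stochastic Process. Appl.*, vol. 125, no. 9, pp. 3401–3429, 2015. Numbering follows arXiv:1404.0563.

[11] S. Smale and D. X. Zhou, "Learning theory estimates via integral operators and their approximations," *Constr. Approx.*, vol. 26, no. 2, pp. 153–172, 2007.

[12] G. Blanchard and O. Zadorozhnyi, "Concentration of weakly dependent Banach-valued sums and applications to statistical learning methods," *Bernoulli*, vol. 25, no. 4B, 2019.

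[13] M. Vidyasagar, *Learning and Generalization with Applications to Neural Networks*. London, U.K.: Springer, 2003.

[14] F. Cucker and S. Smale, "On the mathematical foundations of learning," *Bull. Amer. Math. Soc.*, vol. 39, no. 1, pp. 1–49, 2002.

[15] T. Zhang, "Covering number bounds of certain regularized linear function classes," *J. Mach. Learn. Res.*, vol. 2, pp. 527–550, 2002.
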